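\documentclass[12pt]{article}

\usepackage{amsmath, amssymb, amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{One vector separates the null space property from the restricted isometry property}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The null space property (NSP) and the restricted isometry property (RIP) both guarantee sparse recovery by Basis Pursuit. Cahill, Chen and Wang proved that a matrix can have NSP, with an arbitrarily small constant, although no matrix with the same kernel has RIP. We give a short and self-contained proof of their theorem. The obstruction is a single kernel vector $(h,1,\dots,1)$, which is compatible with NSP, but which RIP excludes by the triangle inequality. The proof uses no recovery guarantee and no random Fourier matrices. It also needs fewer measurements, and it applies to every restricted isometry constant below $1$.
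\end{abstract}

\section{Introduction}

Suppose that a signal $x\in\R^N$ has at most $s$ nonzero entries, and that we observe $y=\Phi x$, where $\Phi\in\R^{M\times N}$ and $M<N$. In \emph{compressed sensing} one tries to recover $x$ by Basis Pursuit, that is, by finding the solution of $\Phi\bar x=y$ of least $\ell_1$ norm. The null space property (NSP) characterizes the matrices for which this always succeeds, while the restricted isometry property (RIP) with $\delta_{2s}<1/\sqrt2$ is a sufficient condition \cite{CZ14}. See Definitions \ref{def:nsp} and \ref{def:rip}.

Row operations preserve NSP but can destroy RIP. To compare the two properties at the level of kernels, Cahill, Chen and Wang \cite{CCW} introduced the following notion.

\begin{definition}[RIP-NSP]
We say that $\Phi$ has RIP-NSP of order $k$ with constant $\delta$ if $\ker\Phi=\ker A$ for some matrix $A$ with $\delta_k(A)\le\delta$.
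\end{definition}

Their main result is that NSP does not imply RIP-NSP. In its statement, $C(\gamma)=c\,(\sqrt2+\gamma)^2/\gamma^2$, where $c\ge1$ is an absolute constant.\footnote{In \cite{CCW}, $c=2(\log 10)C_1C_2$, where $C_1,C_2$ are the unspecified constants of their Lemma 3.6. That lemma forces $C_1C_2\ge1$, since otherwise its case $M=s=1$, $N=2$ would give a $1\times2$ matrix with $\delta_2<1$. We prove the theorem for every $c\ge1$.}

\begin{theorem}[Cahill, Chen and Wang {\cite[Theorem 1.3]{CCW}}]\label{thm:ccw}
Let $0<\gamma<1$ and $0\le\delta<1/\sqrt2$, and let $M,N,s$ be integers with
\[
\frac N2\ge M\ge 2C(\gamma/3)\,s\log^4N,\qquad \frac Ns\ge11,\qquad s\ge\frac{640(1+\delta)^2}{(1-\sqrt2\,\delta)^2\gamma^2}.
\]
Then some $\Phi\in\R^{M\times N}$ has $(s,\gamma)$-NSP but does not have RIP-NSP of order $2s$ with constant $\delta$.
\end{theorem}

The purpose of this paper is to give a simpler proof. It yields the following stronger statement.

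\begin{theorem}\label{thm:main}
Let $0<\gamma<1$ and $0\le\delta<1$, and let $M,N,s$ be positive integers with
\begin{equation}\label{equ:hyp}
N>M\ge\frac{125\,s\log(2N)}{\gamma^2},\qquad s>\frac{8(1+\delta)}{(1-\delta)\gamma^2}.
\end{equation}
Then some $\Phi\in\R^{M\times N}$ of rank $M$ has $(s,\gamma)$-NSP, with null space constant exactly $\gamma$, but does not have RIP-NSP of order $2s$ with constant $\delta$.
\end{theorem}

The proof rests on three observations about a vector $v=(h,1,\dots,1)$ in which $h$ is of order $s$ and the number of ones is of order $s/\gamma$.
\begin{enumerate}
\item[(1)] The line spanned by $v$ has $(s,\gamma)$-NSP, because the ones carry enough of the $\ell_1$ norm.
\item[(2)] An RIP matrix sends the first entry of $v$ to a vector of length of order $s$, and the remaining entries to a vector of length $O(\sqrt s/\gamma)$. For large $s$ these cannot cancel.
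\item[(3)] NSP is preserved by direct sums, so any NSP matrix can be used to pad the example to the prescribed size.
\end{enumerate}
The existence of an NSP matrix for the padding is classical. We include a short proof of it as well, so that Theorem \ref{thm:main} depends on no outside result.

Section \ref{sec:back} recalls the definitions and compares the argument with earlier work. Section \ref{sec:proof} proves Theorem \ref{thm:main} and deduces Theorem \ref{thm:ccw}.

\section{RIP, NSP, and earlier work}\label{sec:back}

For a vector $x$ and an index set $T$, we write $x_T$ for the restriction of $x$ to $T$, and $T^c$ for the complement of $T$. The standard basis vectors are $e_1,e_2,\dots$, the all-ones vector in $\R^L$ is $\one_L$, and the $L\times L$ identity matrix is $I_L$. Logarithms are natural.

\begin{definition}[$(s,\gamma)$-NSP]\label{def:nsp}
A matrix $\Phi$, or its kernel, has $(s,\gamma)$-NSP if
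\begin{equation}\label{equ:nsp}
\|x_T\|_1\le\gamma\|x_{T^c}\|_1\qquad\text{whenever } |T|\le s,
\end{equation}
for every $x\in\ker\Phi$. The least such $\gamma$ is the null space constant.
\end{definition}

\begin{definition}[RIP]\label{def:rip}
The restricted isometry constant $\delta_k(A)$ is the least $\delta\ge0$ such that every $x$ with at most $k$ nonzero entries satisfies
\[
(1-\delta)\|x\|_2^2\le\|Ax\|_2^2\le(1+\delta)\|x\|_2^2 .
\]
\end{definition}

The proof in \cite{CCW} first derives a noisy recovery guarantee for RIP-NSP matrices from the theorem of Cai and Zhang \cite{CZ14}. It then uses the RIP of random partial Fourier matrices \cite{RV08} to obtain an NSP kernel containing the all-ones vector, and attaches a geometrically decaying head to that vector. Finally, it designs a signal and a noise vector that violate the guarantee. Liu and Liang \cite{LL24} prove a weighted analogue. A related phenomenon was found by Guruswami, Manohar and Mosheiff \cite{GMM}, who use expansion and sharp singular value estimates to show that kernels of sparse random matrices can be well spread in $\ell_1$ but not in $\ell_2$.

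The idea of planting a kernel vector with a large head and a flat tail comes from \cite{CCW}. We simplify its use in two ways. First, we give this vector coordinates of its own, so that it does not interact with the rest of the kernel, which then needs no special structure. Second, we test RIP on the vector directly, which removes the recovery guarantee, the signal and the noise. This test is the easiest case of the standard splitting into sparse blocks, by which RIP implies the width property \cite{KT07}. One-dimensional kernels and block diagonal padding have been used for other questions about RIP; see for example \cite{DG09} and \cite{W17}, respectively.

The existence of NSP matrices with few rows follows from the width estimates of Kashin \cite{K77} and of Garnaev and Gluskin \cite{GG84}, and we claim no novelty for Lemma \ref{lem:pad}. Its proof combines the lower tail estimate of Achlioptas \cite{A03} with Maurey's empirical method, as used by Oliveira \cite{O16} and by Lecu\'e and Mendelson \cite[Lemma 2.7]{LM}. Maurey's random vector takes values in a fixed finite set, so a union bound suffices and no covering argument is needed.

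\section{Proofs}\label{sec:proof}

\subsection{An NSP matrix for the padding}

\begin{lemma}\label{lem:pad}
Let $0<\gamma<1$, $s\ge2$ and $d\ge m\ge120\,\gamma^{-2}s\log(2d)$. Then some $B\in\R^{m\times d}$ of rank $m$ has $(s,\gamma)$-NSP.
\end{lemma}

\begin{proof}
Put $n=\lceil4s/\gamma^2\rceil+1$, so that $n<5s/\gamma^2$ and $m>24n\log(2d)$. Let $Z$ be the set of sums of $n$ vectors from $\{\pm e_1,\dots,\pm e_d\}$, with repetition allowed. Then $|Z|\le(2d)^n<e^{m/24}$.

Let the entries of $B$ be independent uniform signs. For a fixed $z\ne0$ and a row $b$ of $B$, the variable $X=\langle b,z\rangle^2/\|z\|_2^2$ has $\E X=1$ and $\E X^2=3-2\|z\|_4^4/\|z\|_2^4\le3$. Since $e^{-t}\le1-t+t^2/2$ for $t\ge0$, we get $\E e^{-X/6}\le7/8\le e^{-1/8}$. By Markov's inequality and the independence of the rows,
\[
\Pb\Big(\|Bz\|_2^2<\frac m2\|z\|_2^2\Big)\le e^{m/12}\big(\E e^{-X/6}\big)^m\le e^{-m/24}.
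\]
By the union bound, we can therefore fix a sign matrix $B$ such that
\begin{equation}\label{equ:lower}
\|Bz\|_2^2\ge\frac m2\|z\|_2^2\qquad\text{for all }z\in Z.
\end{equation}

Now take $x\in\ker B$ with $\|x\|_1=1$. Let $z\in Z$ be the sum of $n$ independent random vectors, each equal to $\operatorname{sign}(x_j)e_j$ with probability $|x_j|$. Each summand has mean $x$, and each column of $B$ has squared norm $m$. Expanding the squares gives
\[
\E\|z\|_2^2=n+n(n-1)\|x\|_2^2,\qquad \E\|Bz\|_2^2=nm+n(n-1)\|Bx\|_2^2=nm.
\]
Taking expectations in \eqref{equ:lower} yields $\|x\|_2^2\le1/(n-1)\le\gamma^2/(4s)$. If $|T|\le s$, then $\|x_T\|_1\le\sqrt s\,\|x\|_2\le\gamma/2$, and hence $\|x_{T^c}\|_1\ge1/2$. This proves \eqref{equ:nsp}.

If $B$ has rank less than $m$, replace its redundant rows by independent ones. This only shrinks the kernel.
\end{proof}

\subsection{NSP does not imply RIP-NSP}

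\begin{proof}[Proof of Theorem \ref{thm:main}]
\textbf{Step 1: The matrix $\Phi$}

Set
\[
q=\lfloor2/\gamma\rfloor,\qquad L=2qs,\qquad h=\gamma(L-s+1)-(s-1).
\]
Since $q\ge2$, we have $L-s\ge(q+1)s>2s/\gamma$, and so $h>s$. Since $L\le4s/\gamma$, the hypotheses \eqref{equ:hyp} let us apply Lemma \ref{lem:pad} with $m=M-L$ and $d=N-L-1$. With the resulting matrix $B$, define
\[
\Phi=\begin{bmatrix}-\one_L&hI_L&0\\0&0&B\end{bmatrix}\in\R^{M\times N}.
\]
Then $\Phi$ has rank $M$, and
\[
\ker\Phi=\{(tv,w):t\in\R,\ w\in\ker B\},\qquad v=(h,\underbrace{1,\dots,1}_{L}).
\]

\noindent\textbf{Step 2: The null space constant of $\Phi$ is $\gamma$}

The $s$ largest entries of $v$ sum to $h+s-1$, and the others sum to $L-s+1$. By the choice of $h$, the first sum is $\gamma$ times the second. Thus $v$ satisfies \eqref{equ:nsp}, with equality for $T=\{1,\dots,s\}$.

A set $T$ with $|T|\le s$ meets each of the two blocks of coordinates in at most $s$ indices. Adding the inequalities \eqref{equ:nsp} for $tv$ and for $w\in\ker B$ therefore gives \eqref{equ:nsp} for $(tv,w)$.

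\vspace{0.1in}
\noindent\textbf{Step 3: No RIP matrix annihilates $(v,0)$}

Write $(v,0)=he_1+u_1+\dots+u_q$, where each $u_i$ is the indicator vector of $2s$ coordinates. If a matrix $A$ with $\delta_{2s}(A)\le\delta$ annihilates this vector, then
\[
s\sqrt{1-\delta}\le\|A(he_1)\|_2\le\sum_{i=1}^q\|Au_i\|_2\le\frac2\gamma\sqrt{2s(1+\delta)}.
\]
Squaring gives $s\le\dfrac{8(1+\delta)}{(1-\delta)\gamma^2}$, contrary to \eqref{equ:hyp}. Since $(v,0)\in\ker\Phi$, no matrix $A$ with $\delta_{2s}(A)\le\delta$ has the same kernel as $\Phi$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:ccw}]
It suffices to check \eqref{equ:hyp}. The condition on $s$ holds because $(1-\sqrt2\,\delta)^2\le1-\delta$. Next, $N\ge11s\ge7040$ gives $\log N>8$, so $\log^4N\ge256\log(2N)$. Together with $2C(\gamma/3)\ge36/\gamma^2$ and $M\le N/2$, this gives the condition on $M$.
\end{proof}

\end{document}
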